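# The Cost of Reconfiguring Descriptions: Step Size and Spare Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Myrisiotis (arXiv, 2026) showed that on every adjunction-universal machine, for most strings and suitable lengths $N$, output-preserving one-bit flips do not connect the $N$-bit programs for the string. We ask how much more freedom does connect them: how many bits per step, or how many spare bits of length. Fix such a machine and a string $x$ whose prefix complexity $k=K(x|N)$ is at most $N$ minus a machine-dependent constant. Both answers are governed by $\rho=k/\log(2N/k)$.

With no deadline, the least number of simultaneous flips that connects the $N$-bit programs for $x$ is $\Theta(\rho+1)$. Steps below a small constant multiple of $\rho$ leave $\Theta(2^{N-k})$ components. The same holds beyond a polynomial deadline when $x$ has a fast prefix-free description of length $k+O(1)$.

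With no deadline and $r$ edits per step, where $r$ is at least a machine-dependent constant, the least number of spare bits is $\max\{0,\log(\rho/r)\}\pm O(\log\log(\rho+4))$. For fixed such $r$ and $k=\Omega(N)$ it is $\log N\pm O(1)$. One machine attains these bounds with single-bit edits. We also show that every adjunction-universal machine has only finitely many globally connected targets, which settles an open problem of Myrisiotis.

## 1. Introduction

A universal machine has many programs for each string. Myrisiotis [Myr26] arranges the $N$-bit programs that print a target $x$ within a deadline into a graph, the *fiber* of $x$, whose edges are one-bit flips. The machines considered are *adjunction-universal*: they run any machine on any input, with polynomial overhead, when a code of that machine precedes the input. On every such machine most targets have disconnected fibers at suitable lengths. Two such machines can also disagree about connectivity.

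This paper asks what it costs to overcome the disconnection. There are two ways to pay. A step may change several bits at once, or the intermediate programs may be longer than the endpoints. Each has an obvious solution at a price of order $N$. One can replace the whole program in one step or, on a suitable machine, write the new program beside the old one and then erase the old one.

We determine both prices for individual targets. When the complexity of the target is a constant fraction of $N$, the first price is indeed of order $N$, but the second, in the absence of a deadline, is only $\log N\pm O(1)$. In general both are controlled by
$$\rho=\frac{k}{\log(2N/k)},\qquad k=K(x|N).$$
Up to constant factors and rounding, this is the radius of a Hamming ball with $2^k$ points in $\{0,1\}^N$. Logarithms are binary, and $\log^+y=\max\{0,\log y\}$.

### 1.1. Our Results

Table 1 lists the results. Each holds for every adjunction-universal machine $V$, with constants that may depend on $V$.

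**Table 1.** The first four rows assume $k\le N-c$ for a constant $c$.

| Setting | Guarantee and regime | Precise statements |
|---|---|---|
| Fixed length, no deadline | The least connecting step size is $\Theta(\rho+1)$. Steps of size at most $\rho/c$ leave $\Theta(2^{N-k})$ components. | Corollary 3.4 |
| Fixed length, with a deadline | The same holds at all deadlines beyond a polynomial, if $x$ has a fast prefix-free description of length $k+O(1)$. | Theorem 3.3, Corollary 3.4 |
| Steps of $r\ge r_V$ edits, no deadline | The least spare length is $\log^+(\rho/r)\pm O(\log\log(\rho+4))$. | Theorem 6.2 |
| The same, with $r$ fixed and $k=\Omega(N)$ | The least spare length is $\log N\pm O(1)$. | Theorem 6.2 |
| One-bit flips | Only finitely many targets have connected fibers at all lengths and deadlines. | Corollary 4.2 |

*Step size.* Connectivity under one-bit flips depends on the machine. The step size needed for connectivity does not, up to a constant factor.

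**Theorem 1.1** (Informal; Theorem 3.3, Corollary 3.4). *Let $k\le N-c$. With no deadline, steps of $c(\rho+1)$ flips connect the $N$-bit programs for $x$. Steps of at most $\rho/c$ flips leave a number of components proportional to the number of programs. If $x$ has a prefix-free description of length $k+O(1)$ given $N$ that runs in time $\tau$, both statements hold at every deadline beyond a polynomial in $N+\tau$.*

The component bounds of [Myr26] concern one-bit flips and unspecified large sets of targets. Theorem 1.1 applies to each target separately and to larger steps. At length $2m+3$ it also lowers the exceptional fraction of $m$-bit targets in [Myr26, Theorem 4.9] from $O(\log m/m)$ to $O(1/m)$.

*Spare length.* Now a step may make $r$ flips, insertions or deletions, and intermediate programs may have length up to $N+s$.

**Theorem 1.2** (Informal; Theorems 4.1, 6.1 and 6.2). *Let $k\le N-c$, let $r$ be at least a constant $r_V$, and impose no deadline. The least $s$ that connects all programs for $x$ of length at most $N$ is*
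$$\log^+(\rho/r)\pm O(\log\log(\rho+4)).$$
*For fixed $r$ and $k=\Omega(N)$ it is $\log N\pm O(1)$. The lower bounds hold for all $r\ge1$, and there is a machine with $r_V=1$.*

Up to the error term, one spare bit is worth a doubling of the step size.

*Globally connected targets.* Let $G(V)$ be the set of targets whose one-bit fibers are empty or connected at all lengths and deadlines. Myrisiotis shows that $G(V)$ has no infinite computably enumerable subset and asks whether it can be infinite [Myr26, Open Problem 2].

**Theorem 1.3** (Informal; Corollary 4.2). *The untimed fiber of $x$ is disconnected at every length between $K(x)+c$ and $2^{K(x)/c}$. Hence $G(V)$ is finite.*

### 1.2. Our Techniques

*Packing one target at a time.* The packing argument of [Myr26] forces distant programs for many targets and compares the connecting paths with the size of the cube. We compare them with the size of a single fiber, which the coding theorem bounds by $O(2^{N-k})$. We then force $\Omega(2^{N-k})$ programs for $x$ at mutual distance $\Omega(\rho)$. Connecting them by steps of size $r$ takes $\Omega(\rho/r)$ programs for each one. Each spare bit roughly doubles the supply.

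*Routing online.* For the matching upper bound, a machine discovers the outputs of short programs one by one and joins programs with equal outputs through longer ones. An output cannot be retracted, and a program has only one. This is therefore an online problem about disjoint paths.

We partition the cube into cells that have at least $2^k$ points and can be crossed in $d=O(1+\rho/r)$ steps. We route within cells, through random intermediate points, with vertex congestion $O(d)$. A union bound over overloaded vertices does not give this, since the dimension may be far larger than $d$. The router instead avoids full vertices, and we show that with positive probability no vertex loses a quarter of its outgoing routes. Then $\log d$ spare coordinates reduce the congestion to a constant, and a constant number of further coordinates removes it.

### 1.3. Other Related Work

*Descriptions.* From [Myr26] we take the model, the idea of packing separated descriptions, the device of passing a code length in unary, and a selector construction for connected color classes. Chaitin [Cha76] showed that a string has few near-shortest programs, and Lemma 2.4 is a routine variant. Kozachinskiy and Vereshchagin [KV26] use the radius of a ball with $2^k$ points to study the complexity of strings near a given string. Their balls surround targets, whereas ours surround programs.

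*Neutral networks.* Our upper bound on the step size shows that every string lies near a program for $x$. In genotype–phenotype maps this phenomenon is called shape space covering [SFSH94]. Dingle, Camargo and Louis [DCL18] relate the size of an equal-output set to complexity. Greenbury, Schaper, Ahnert and Louis [GSAL16] count its components in random and biological models.

*Routing.* Random intermediate points are due to Valiant and Brebner [VB81], and our choice of relays is Clos's argument [Clo53]. Irrevocable routing is the subject of wide-sense nonblocking networks [FFP88], where one designs the network. In a given network, the general online bound of [AAF+97] loses a factor logarithmic in the number of vertices, which is too much here. Turning a randomized strategy against an adaptive opponent into a deterministic one is standard [BBK+94]. Online matching has been used in Kolmogorov complexity before [MRS11].

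### 1.4. Discussion

Theorems 1.1 and 1.2 are invariance theorems for the arrangement of programs. They are compatible with the machine dependence in [Myr26, Theorem 4.4], which occurs at a deadline too early for simulated programs to halt.

The two theorems differ in their treatment of time. The connecting programs of Theorem 1.1 are fast whenever the given description is. Those of Theorem 1.2 run an exhaustive search, and we prove no useful time bound for them. We do not settle Open Problems 1 and 3 of [Myr26].

### 1.5. Open Problems

**Open Problem 1.** Is there an adjunction-universal machine on which any two programs of length at most $N$ that print the same string within $t$ steps are joined by single edits, using $O(\log N)$ spare bits and a deadline polynomial in $N+t$?

**Open Problem 2.** Is an unbounded error term necessary in Theorem 6.2(a)?

### 1.6. Paper Organization

Section 2 gives definitions and basic estimates. Section 3 determines the step size. Section 4 proves the lower bound on spare length and the finiteness of $G(V)$. Section 5 develops the routing, and Section 6 uses it for the upper bound.

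## 2. Preliminaries

### 2.1. Machines and Graphs

We use the machine model of [Myr26, Section 2] with empty auxiliary input. A *program for $x$* is a string $p$ with $V(p)=x$. An *adjunction-universal* machine $V$ has a program for every string. It also has, for each machine $M$, a code $\langle M\rangle_V$ computable from $M$ in polynomial time, such that $V(\langle M\rangle_Vz)$ halts or diverges as $M(z)$ does, with the same output and polynomial overhead.

Constants may depend on $V$ unless they are called absolute. We write $Q_n=\{0,1\}^n$. Edit distance counts single-bit flips, insertions and deletions. It is at most the Hamming distance and is unchanged by adding a common prefix. The empty graph counts as connected. Throughout, $N,r\ge1$ and $s\ge0$ are integers.

**Definition 2.1** (Step size). The graph $\mathcal F^r_V(x,N,t)$ has as vertices the $N$-bit programs that print $x$ within $t$ steps. Two are adjacent when their Hamming distance is at most $r$. We allow $t=\infty$, the *untimed* case. Let $R_V(x,N,t)$ be the least $r\ge1$ for which the graph is connected.

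**Definition 2.2** (Spare length). The graph $\mathcal E^r_V(x,\ell)$ has as vertices all programs for $x$ of length at most $\ell$. Two are adjacent when their edit distance is at most $r$. Let $\mathrm{Sp}_V(x,N,r)$ be the least $s$ such that all programs for $x$ of length at most $N$ lie in one component of $\mathcal E^r_V(x,N+s)$, or $\infty$ if there is none.

For $r=1$ these are the fiber and the untimed edit graph of [Myr26]. The next lemma isolates a device from the proof of Theorem 4.9 there.

**Lemma 2.3** (Sources that know the program length). *Let $V$ be adjunction-universal and let $F$ be a machine with inputs $(N,z)$. There is a string $h$ with $V(hz)=F(|hz|,z)$ for all $z$. The running time is polynomial in $|z|$ and the running time of $F$.*

*Proof.* Let $M(1^d0z)=F(2d+1+|z|,z)$. Take $h=\langle M\rangle_V1^d0$ with $d=|\langle M\rangle_V|$. ∎

### 2.2. Prefix Complexity and Counting

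A *decoder* is a machine $A(w,N)$ whose domain in $w$ is prefix-free for each $N$. Fix an optimal decoder $A_0$, and let $K(x|N)\ge1$ be the least $|w|$ with $A_0(w,N)=x$. Unconditional prefix complexity is written $K(x)$. We use the following standard facts [LV19].

- *Kraft's inequality.* The sum of $2^{-|w|}$ over the domain of $A(\cdot,N)$ is at most one. So at most $y$ strings $x$ satisfy $2^{K(x|N)}\le y$.
- *The conditional coding theorem.* If $f(x,j)\ge0$ is lower semicomputable and $\sum_xf(x,j)\le1$ for each $j$, then $f(x,j)=O(2^{-K(x|j)})$.

**Lemma 2.4** (Counting programs). *The number of programs for $x$ of length at most $N+s$ is*
$$O\big(2^{N-K(x|N)+s+K(s|N)}\big).$$
*For $s=0$ this is $O(2^{N-K(x|N)})$.*

*Proof.* Apply the coding theorem to the fraction of $j$-bit programs that print $x$. There are $O(2^{j-K(x|j)})$ such programs. For $j=N+s-i$ with $i\ge0$,
$$K(x|N)\le K(x|j)+K(s|N)+2\log(i+2)+O(1).$$
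Now sum over $i$, using the convergence of $\sum_i2^{-i}(i+2)^2$. ∎

### 2.3. Balls, Registers, and Codes

For $1\le k\le N$ put $\rho(k,N)=k/\log(2N/k)$, which is at most $k$. For a target $x$ put
$$\rho_x(N)=\rho(\min\{K(x|N),N\},N).$$
If $C\ge1$, $N'\ge N$ and $1\le k'\le\min\{Ck,N'\}$, then $\log(2N/k)\le\log(2N'/k')+\log C$. Hence
$$\rho(k',N')\le C(1+\log C)\,\rho(k,N).\tag{2.1}$$

**Lemma 2.5** (Small balls). *Let $1\le k\le N$ and $n\le N$. At most $2^k$ strings of $Q_n$ lie within edit distance $\rho(k,N)/64$ of a given string of $Q_n$.*

*Proof.* Put $D=\lfloor\rho(k,N)/64\rfloor$. The case $D=0$ is trivial. Otherwise each such string arises by deleting $j\le D$ bits and inserting $j$ bits. Their number is at most
$$\sum_{j\le D}\binom Nj^22^j\le(eN/D)^{2D}2^D\le(4N/D)^{2D}.$$
The function $y\log(4N/y)$ increases on $(0,N]$. Put $u=\log(2N/k)\ge1$ and $y=k/(64u)\ge D$. Then $\log(4N/y)=7+\log u+u\le9u$, so $2y\log(4N/y)\le k$. ∎

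A *register of order $a\ge1$* is a set of $2^a-1$ coordinates indexed by the nonzero vectors of $\mathbb F_2^a$. Its *syndrome* is the sum of the indices of the coordinates holding a one. Let $e_\alpha$ be the unit vector with index $\alpha$, and put $e_0=0$. Adding $e_\alpha$ adds $\alpha$ to the syndrome, so any syndrome is reached by at most one flip.

For $1\le g\le m$, let $\operatorname{ord}(g,m)$ be the largest $a$ with $g(2^a-1)\le m$. This is the largest order for which $g$ registers fit in $m$ coordinates.

**Lemma 2.6** (Capacity of registers). *If $1\le k\le N$, $m\ge N/4$ and $14\rho(k,N)\le g\le m$, then $g\cdot\operatorname{ord}(g,m)\ge k$.*

*Proof.* Put $a=\operatorname{ord}(g,m)\ge1$. We may assume $g<k$. Maximality gives $g2^{a+1}>N/4$, so
$$7a\ge6+\log\frac N{8g}=\log\frac{8N}g\ge\log\frac{2N}k.$$
Multiplying by $g/7\ge2\rho(k,N)$ proves the claim. ∎

Only the results with deadlines need the following explicit objects.

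**Fact 2.7.** *(a) [Sho90] An irreducible polynomial of degree $m$ over $\mathbb F_2$ can be found deterministically in time polynomial in $m$.*

*(b) [Jus72] There is a constant $\delta>0$ such that, for all large $n$, one can construct in polynomial time a binary matrix with $n$ columns and at most $n/8$ rows whose kernel has minimum distance greater than $\delta n$.*

For (b), shorten a Justesen code of rate at least $23/24$ and length between $n$ and $3n$.

## 3. The Step Size at a Fixed Length

We begin with a metric form of the packing bound of [Myr26, Lemmas 4.7 and 4.8].

**Lemma 3.1** (Packing). *Let $G$ be a finite graph on points of a metric space, with adjacent vertices at distance at most $r$. Let $T$ be a set of vertices at pairwise distances greater than $\Delta>0$. At most $2r|V(G)|/\Delta$ members of $T$ share their component with another member.*

*Proof.* A path from $p\in T$ to another member has more than $\Delta/r$ edges. Its first $\lfloor\Delta/(2r)\rfloor+1$ vertices lie within distance $\Delta/2$ of $p$. The closed balls of radius $\Delta/2$ around the members of $T$ are disjoint. ∎

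The next lemma spreads out the copies of a description without being told its length.

**Lemma 3.2** (Fast separated copies). *There are an absolute constant $C$ and polynomial-time maps $f_1,f_2$ on strings with the following property. Let $n\ge C$, $1\le k\le n$ and $w\in Q_k$. For some $i\in\{1,2\}$ there are at least $2^{n-k}/C$ strings $z\in Q_n$, at pairwise Hamming distances greater than $\rho(k,n)/C$, such that $w$ is a prefix of $f_i(z)$.*

*Proof.* Put $m=\lfloor n/2\rfloor$.

*Short descriptions.* Suppose $k\le m/3$. Read the first $2m$ bits of $z$ as elements $u,v$ of $\mathbb F_{2^m}$, and let $f_1(z)=uv$. We choose only strings whose leftover bit, if any, is zero. Let $\pi$ be the projection onto the first $k$ bits, and put
$$S=\{(u,v):u\ne0,\ \pi(uv)=w\}.$$
Then $|S|=(2^m-1)2^{m-k}\ge2^{2m-k-1}$.

Fix a nonzero offset $(u_0,v_0)$. We claim that at most $2^{2m-2k+1}$ points of $S$ remain in $S$ after adding it. Such a point satisfies
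$$\pi(uv)=w,\qquad\pi(uv_0+u_0v+u_0v_0)=0.$$
If $u_0=0$, then $v_0\ne0$. The second equation allows $2^{m-k}$ values of $u$, and for each nonzero $u$ the first allows $2^{m-k}$ values of $v$.

If $u_0\ne0$, consider for each $u\ne0$ the linear map $v\mapsto(\pi(uv),\pi(u_0v))$. When it is onto, exactly $2^{m-2k}$ values of $v$ satisfy both equations. Otherwise there are linear functionals $\lambda,\lambda'$ on $\mathbb F_2^k$, not both zero, with
$$\lambda(\pi(uv))=\lambda'(\pi(u_0v))\quad\text{for all }v.$$
Multiplication by a nonzero element is a bijection. It follows that $\lambda\ne0$ and, by subtracting two such identities, that $(\lambda,\lambda')$ determines $u$. So at most $2^{2k}$ values of $u$ are exceptional, and each contributes at most $2^{m-k}$ points. The total is at most $2^{2m-2k}+2^{m+k}$, which proves the claim because $3k\le m$.

Join two points of $S$ when their distance is at most $\rho(k,n)/64$. By Lemma 2.5 there are at most $2^k$ relevant offsets, so this graph has average degree at most four. Turán's theorem gives an independent set of size at least $|S|/5\ge2^{n-k}/20$.

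*Long descriptions.* Suppose $k>m/3$, so that $k\ge n/8$. Take a row basis of the matrix of Fact 2.7(b), and append rows to obtain an invertible $n\times n$ matrix. Let $f_2$ be multiplication by this matrix. Exactly $2^{n-k}$ strings have an image beginning with $w$. They lie in one coset of the original kernel, so their distances exceed $\delta n\ge\delta\rho(k,n)$. ∎

**Theorem 3.3** (Step size at every late deadline; previewed in Theorem 1.1). *Let $V$ be adjunction-universal and let $A$ be a decoder. There are a constant $c$ and a polynomial $P$ with the following property. Suppose that $A(w,N)=x$ within $\tau$ steps and that $k=|w|$ satisfies $1\le k\le N-c$. For every $t\ge P(N+\tau)$, including $t=\infty$, the graph $\mathcal F_V^r(x,N,t)$ is nonempty, and:*

*(a) it is connected if $r\ge c(\rho(k,N)+1)$;*

*(b) it has at least $2^{N-k-c+1}\ge2$ components if $r\le2^{K(x|N)-k}\rho(k,N)/c$.*

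*Proof.* Write $\rho=\rho(k,N)$. To *decode* a string is to run $A(\cdot,N)$ in parallel on all its prefixes and print the first output. By prefix-freeness, decoding a string of length at most $N$ that begins with $w$ gives $x$ in time polynomial in $N+\tau$. We take $c$ large compared with the other constants below.

*Fragmentation.* Let $F_i(N,z)$ decode $f_i(z)$, and let $h_i$ be its string from Lemma 2.3. Pad the shorter of $h_1,h_2$ so that both have the same length. This is possible by applying Lemma 2.3 to one source whose first input bit selects $i$.

Put $n=N-|h_1|$, so that $k\le n$ and $\rho(k,n)\ge\rho$. Lemma 3.2 gives a set $T$ of $\Omega(2^{N-k})$ programs for $x$, at pairwise distances greater than $\rho/C$. All of them halt by a deadline polynomial in $N+\tau$. This proves nonemptiness.

By Lemma 2.4, the graph has $O(2^{N-K(x|N)})$ vertices at every deadline. Under the hypothesis of (b), Lemma 3.1 shows that only
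$$O\big(r2^{N-K(x|N)}/\rho\big)=O(2^{N-k}/c)$$
members of $T$ share a component with another member. For large $c$ this is at most $|T|/2$, which proves (b).

*Connectivity.* Define another source $F(N,z)$ as follows. Put $m=\lfloor|z|/2\rfloor$. The first half of $z$ holds one register of order $\operatorname{ord}(1,m)$. Read its syndrome as an integer $g$. This integer never exceeds $m$, and it can take every value up to $m/2$. If $g\ge1$, the second half holds $g$ registers of order $\operatorname{ord}(g,m)$, and $F$ decodes the concatenation of their syndromes.

Let $h$ be the string of $F$ from Lemma 2.3. For $|hz|=N$ and large $c$ we have $m\ge N/4$. Take $g=\lceil14\rho\rceil$. If $g>m/2$, then $N<8g\le r$ and the graph is complete.

Otherwise Lemma 2.6 says that the $g$ syndromes have room for $w$. From any $N$-bit string we reach a vertex by correcting the prefix to $h$, setting the first syndrome to $g$, and writing $w$ into the other syndromes. This takes at most $D=|h|+1+g$ flips, and the resulting program halts by a deadline polynomial in $N+\tau$.

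Given two vertices, join them by a path in the cube and replace each point by a nearest vertex. Consecutive replacements are at distance at most $2D+1\le r$. ∎

**Corollary 3.4** (The step-size law; previewed in Theorem 1.1). *Let $V$ be adjunction-universal.*

*(a) There is a constant $c$ such that $K(x|N)\le N-c$ implies*
$$R_V(x,N,\infty)=\Theta(\rho_x(N)+1).$$
*Under the same condition, $\mathcal F^r_V(x,N,\infty)$ has $\Theta(2^{N-K(x|N)})$ components for all $r\le\rho_x(N)/c$.*

*(b) Fix a decoder $A$ and a constant $b$. If $A(w,N)=x$ within $\tau$ steps and $1\le|w|\le K(x|N)+b$, then (a) holds at all deadlines beyond a polynomial in $N+\tau$. The constants now also depend on $A$ and $b$.*

*(c) For large $m$, all but an $O(r/m)$ fraction of the $m$-bit targets have at least $2^{m-O(1)}$ components in $\mathcal F_V^r(x,2m+3,t)$, for all $t$ beyond one polynomial in $m$.*

*Proof.* For (a), apply Theorem 3.3 to $A_0$ and a shortest description. Lemma 2.4 bounds the number of components from above. For (b), optimality of $A_0$ gives $|w|=K(x|N)\pm O(1)$, and (2.1) compares the two radii.

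For (c), use the decoder defined by $A(w,2|w|+3)=w$. Since $\rho(m,2m+3)\ge m/4$, Theorem 3.3(b) applies unless $2^{K(x|2m+3)}<2^m\cdot4cr/m$. Kraft's inequality bounds the number of these targets by $2^m\cdot4cr/m$. ∎

## 4. Fragmentation with Spare Length

Insertions and deletions require separation in edit distance. With no deadline, a greedy construction in the manner of Gilbert [Gil52] provides it.

**Theorem 4.1** (Too few spare bits; previewed in Theorem 1.2). *For every adjunction-universal $V$ there is a constant $c$ with the following property. Suppose that $k=K(x|N)\le N-c$ and*
$$r\,2^{s+K(s|N)}\le\rho_x(N)/c.$$
*Then the $N$-bit programs for $x$ meet at least $2^{N-k-c+1}\ge2$ components of $\mathcal E_V^r(x,N+s)$.*

*Proof.* Define $F(N,z)$ for $n=|z|\le N$ as follows. Enumerate the words $w$ with $1\le|w|<n$ on which $A_0(\cdot,N)$ halts. Assign to each new $w$ exactly $2^{n-|w|-1}$ unassigned strings of $Q_n$, at pairwise edit distances greater than $\rho(|w|,N)/64$. If $z$ is assigned to $w$, print $A_0(w,N)$.

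These strings can be picked greedily. By Kraft's inequality, earlier words have used at most $2^{n-1}$ strings. Before each pick, fewer than $2^{n-|w|-1}$ strings have been picked for $w$. By Lemma 2.5 they exclude fewer than $2^{n-1}$ strings. So a candidate remains.

Apply Lemma 2.3 to $F$ and consider a shortest description of $x$. For large $c$ we obtain $\Omega(2^{N-k})$ programs for $x$ of length $N$, at pairwise edit distances greater than $\rho_x(N)/64$. By Lemmas 2.4 and 3.1, only
$$O\big(r\,2^{N-k+s+K(s|N)}/\rho_x(N)\big)=O(2^{N-k}/c)$$
of them share a component with another. For large $c$ this is at most half of them. ∎

**Corollary 4.2** (Finitely many globally connected targets; previewed in Theorem 1.3). *For every adjunction-universal $V$ there is a constant $c$ such that $\mathcal F_V^1(x,N,\infty)$ and $\mathcal E^1_V(x,N)$ are disconnected whenever*
$$K(x)+c\le N\le2^{K(x)/c}.$$
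*Consequently $G(V)$ is finite.*

*Proof.* The left inequality gives $K(x|N)\le N-c+O(1)$. The right one gives
$$K(x|N)\ge K(x)-2\log N-O(1)\ge(c-2)\log N-O(1).$$
For large $c$, the radius $\rho_x(N)\ge K(x|N)/\log(2N)$ therefore exceeds any prescribed constant. Theorem 4.1 applies with $r=1$ and $s=0$. The fiber is a subgraph of the edit graph, so both are disconnected.

The stated interval contains an integer once $K(x)$ is large, which excludes only finitely many $x$. An untimed fiber is finite, so it equals the fiber at some finite deadline. ∎

Every finite set equals $G(V)$ for some adjunction-universal $V$ [Myr26, Theorem 6.3]. The possible sets $G(V)$ are thus exactly the finite sets.

## 5. Online Routing

An *$r$-walk* is a sequence of cube vertices in which consecutive members differ in at most $r$ coordinates. A *request* is a pair of vertices. A sequence of requests has *multiplicity $\mu$* if each vertex occurs at most $\mu$ times among all their endpoints. A *router* answers each request with a walk before seeing the next. Its *congestion* is the largest number of answers that visit one vertex. All routers below are computable uniformly from their parameters.

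### 5.1. Routing Inside Cells

Let $X$ be the cube formed by $g$ registers of order $a$. Write $\sigma(u)\in(\mathbb F_2^a)^g$ for the list of syndromes of $u\in X$. For $w\in(\mathbb F_2^a)^g$ put $e(w)=(e_{w_1},\dots,e_{w_g})$.

Every $u$ is uniquely of the form $o+e(v)$ with $\sigma(o)=0$, namely with $v=\sigma(u)$. The *cell* of $o$ is the set of all $o+e(w)$. The cells partition $X$, and each contains exactly one point with each list of syndromes.

**Lemma 5.1** (Congestion proportional to depth). *Let $\mu\ge1$ and $d=\lceil g/r\rceil$. Consider request sequences of multiplicity $\mu$ in which the two endpoints of each request share a cell. There is a router that joins them by $r$-walks in $X$ with congestion at most $67\mu d$.*

*Proof.* Group the registers into $d$ consecutive *blocks* of $r$ registers, with the last block possibly shorter.

*Half-walks.* For $u=o+e(v)$ and $w\in(\mathbb F_2^a)^g$, define the *half-walk* $y_0(u,w),\dots,y_{2d}(u,w)$ starting at $u$. Step $2i-1$ adds the part of $e(w)$ in block $i$. Step $2i$ adds the part of $e(v)$ in block $i$. This is an $r$-walk ending at $o+e(w)$. We answer a request $(u,u')$ by choosing one $w$ and joining the two half-walks at their common end.

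Suppose $u$ and $w$ are independent and uniform. In each block, $y_j(u,w)$ agrees with one of $u$, $u+e(w)$ and $o+e(w)$, as determined by $j$. Each of these is uniform on the block, and the blocks are independent. Hence $y_j(u,w)$ is uniform on $X$. Equivalently, for all $j$ and $y$,
$$\sum_{u\in X}\Pr_w[y_j(u,w)=y]=1.\tag{5.1}$$

*The game.* The *load* of a vertex is the number of answers that contain it at a position $j\ge1$ of either half-walk. A vertex is *full* when its load is $66\mu d$. A half-walk is *blocked* when one of $y_1,\dots,y_{2d}$ is full. The router wins if it answers every request with two unblocked half-walks. Its congestion, including endpoints, is then at most $66\mu d+\mu$.

This is a finite game of perfect information. It suffices to show that no deterministic strategy of the requester always wins. The router then has a winning strategy, which exhaustive search finds.

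Fix a strategy of the requester. Call $u$ *bad* if at least a quarter of its half-walks are blocked. Let the router stop as soon as some vertex is bad. Until then, more than half of all $w$ are legal for any request, and the router picks a legal $w$ uniformly. We show that with positive probability no vertex is bad at the end of play.

*Many full vertices are unlikely.* Fix $u=o+e(v)$. Let $\Sigma$ be the set of values of the first block of $w$, and put $q=|\Sigma|=2^{a\min\{r,g\}}$. Fix $I\subseteq\Sigma$. For each $b\in I$, fix a vertex $y^b$ at a position $j\ge1$ on a half-walk from $u$ whose $w$ has first block $b$. We claim that
$$\Pr[\text{all }y^b\text{ are full at the end}]\le2^{-10\mu d|I|}.\tag{5.2}$$

The first block of $y^b$ is that of $u+e(w)$ or that of $o+e(w)$. Each of these two forms determines $b$. So any given first block belongs to $y^b$ for at most two indices $b$. Any answer, in any cell, shows at most three different first blocks at positions $j\ge1$. Therefore the $i$-th answer increases
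$$Z=\sum_{b\in I}\operatorname{load}(y^b)$$
by an amount $Z_i\in[0,6]$.

For the $i$-th request $(u_i,u_i')$ put
$$\varphi_i=\sum_{b\in I}\sum_{j=1}^{2d}\Big(\Pr_w[y_j(u_i,w)=y^b]+\Pr_w[y_j(u_i',w)=y^b]\Big),$$
where $w$ is uniform. The earlier play determines $\varphi_i$. By (5.1) and the multiplicity bound, $\sum_i\varphi_i\le2\mu d|I|$ in every play. More than half of all $w$ are legal, so $Z_i$ has conditional mean at most $2\varphi_i$.

Convexity gives $2^{Z_i/6}\le1+Z_i/6$, so $2^{Z_i/6}$ has conditional mean at most $\exp(\varphi_i/3)$. The partial products of $2^{Z_i/6}\exp(-\varphi_i/3)$ thus form a supermartingale. At the end of play,
$$\mathbb E\,2^{Z/6}\le\exp(2\mu d|I|/3)\le2^{\mu d|I|}.$$
If all $y^b$ are full, then $Z/6=11\mu d|I|$. Markov's inequality proves (5.2).

*Bad vertices are unlikely.* Among the $w$ with first block $b$, let $\beta_b$ be the fraction whose half-walk from $u$ is blocked at the end. Choose one such half-walk independently for each $b\in I$. A union bound over the positions of full vertices, together with (5.2), gives
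$$\mathbb E\prod_{b\in I}\beta_b\le\big(2d\cdot2^{-10\mu d}\big)^{|I|}\le\eta^{|I|},\qquad\eta=2^{-9d}.$$
Expanding the product over all subsets $I$ yields
$$\mathbb E\prod_{b\in\Sigma}(1+\beta_b/\eta)\le2^q.$$

For $0\le\beta\le1$ we have $1+\beta/\eta\ge(1+1/\eta)^\beta\ge\eta^{-\beta}$. If $u$ is bad, then $\sum_b\beta_b\ge q/4$, and the product is at least $2^{9dq/4}$. Hence
$$\Pr[u\text{ is bad}]\le2^{q-9dq/4}\le2^{-5dq/4}.$$
Each block has at most $\min\{r,g\}(2^a-1)\le q$ coordinates, so $|X|\le2^{dq}$. The probability that some vertex is bad is at most $2^{-dq/4}<1$. ∎

### 5.2. Trading Congestion for Coordinates

Adding $s$ coordinates gives each vertex $2^s$ copies. A walk must be able to change copies cheaply, and a second use of Lemma 5.1 arranges this.

**Lemma 5.2** (Constant congestion). *In the setting of Lemma 5.1, suppose $d\le2^{s+1}$. Let $Y$ be a cube with at least $2^s$ coordinates. Consider requests of multiplicity $\mu$ between points $z=(u,y)$ and $z'=(u',y)$ of $X\times Y$, where $u,u'$ share a cell. There is a router that answers each with an $r$-walk in $Q_s\times X\times Y$ from $Q_s\times\{z\}$ to $Q_s\times\{z'\}$. Its congestion is at most an absolute constant times $\mu$.*

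*Proof.* Put $L=2^s$. Run Lemma 5.1 separately for each $y$, and shorten each answer to a path. Each vertex of $X\times Y$ lies on at most $134\mu L$ paths, so it is an end of at most $268\mu L$ steps. If $s=0$ we are done.

Otherwise form a register $J$ of order $s$. The $s$ new coordinates receive the unit vectors as indices, and $L-1-s$ coordinates of $Y$ receive the other nonzero vectors. For each $y$, exactly one $\gamma(y)\in Q_s$ makes the syndrome of $J$ zero. For a *slot* $\alpha\in\mathbb F_2^s$ put
$$[y,\alpha]=(\gamma(y),y)+e_\alpha\in Q_s\times Y.$$
This point determines $\alpha$, which is its syndrome on $J$, and hence also $y$.

Put $M=540\mu$. Give each new step a slot that has been used fewer than $M$ times at each of its two ends. Fewer than $L/2$ slots are excluded at either end, so one is available. Replace a step from $(u_1,y)$ to $(u_2,y)$ with slot $\alpha$ by the step from $(u_1,[y,\alpha])$ to $(u_2,[y,\alpha])$.

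At an inner vertex $(u_1,y)$ of a path, with incident slots $\alpha$ and $\alpha'$, it remains to join $(u_1,[y,\alpha])$ to $(u_1,[y,\alpha'])$. These points agree outside $J$ and share a cell of $J$. The new requests have multiplicity $M$. Answer them by Lemma 5.1 with one register and step size one, running one router for each setting of the coordinates outside $J$. These routers work in disjoint subcubes.

Finally extend the two ends, by at most one flip each, to $(u,[y,0])\in Q_s\times\{z\}$ and $(u',[y,0])\in Q_s\times\{z'\}$. If $z=z'$, answer with the single vertex $(u,[y,0])$. The total congestion is at most $M+67M+\mu$. ∎

We can now extend a partial coloring of the cube so that equal colors become connected.

**Proposition 5.3** (Connecting a coloring). *There is an absolute constant $c_0$ with the following property. Let $n\ge3$, $m=\lfloor n/2\rfloor$ and $2^s\le m$. Let $r$ be odd and put $g=r2^s$. Suppose a partial coloring $\chi$ of $Q_n$ and a set $\Pi$ of colors are being enumerated, and that*
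$$g>m/2\qquad\text{or}\qquad|\Pi|\le2^{g\cdot\operatorname{ord}(g,m)}.$$
*One can uniformly enumerate a partial coloring $\chi^*$ of $Q_{c_0+s+n}$ such that:*

*(a) $\chi^*(1^{c_0+s}z)=\chi(z)$ whenever $\chi(z)$ is defined;*

*(b) if $\chi(z)=\chi(z')=x\in\Pi$, then an $r$-walk of color $x$ joins $1^{c_0+s}z$ to $1^{c_0+s}z'$.*

*Proof.* We first enumerate sets $S_x\subseteq Q_s\times Q_n$ for $x\in\Pi$. Each $S_x$ will contain $Q_s\times\chi^{-1}(x)$ and be connected by $r$-walks. Each vertex will lie in at most $C$ of the sets, for an absolute constant $C$. Split $Q_n$ into halves $X_1$ and $X_2$, with $m$ and $n-m$ coordinates.

*The case $g\le m/2$.* Place $g$ registers of order $a=\operatorname{ord}(g,m)$ in each half, with syndrome lists $\sigma_1$ and $\sigma_2$. As the colors $x\in\Pi$ appear, give them distinct names $\iota(x)\in(\mathbb F_2^a)^g$. Define
$$B_x=\{z:\sigma_1(z)=\iota(x)\text{ or }\sigma_2(z)=\iota(x)\}.$$
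Each point lies in at most two of these sets. Each $B_x$ is connected by single flips, since either half can be changed freely while the other has syndrome list $\iota(x)$.

Let $X$ consist of the registers in the first half, and let $Y$ consist of all other coordinates. Fix $x$, a cell of $X$, and $y\in Y$. The product of this cell with $\{y\}$ contains exactly one point $z_0$ with $\sigma_1(z_0)=\iota(x)$. List its points of color $x$ as $z_1,z_2,\dots$ in order of discovery, and issue the requests $(z_{i-1},z_i)$.

A point occurs at most twice for its own color, and at most once in the role of $z_0$. So Lemma 5.2 applies with $\mu=3$ and $d=2^s$. Let $S_x$ be the union of $Q_s\times(B_x\cup\chi^{-1}(x))$ and the answers to the requests for $x$. It has the required properties.

*The case $g>m/2$.* Regard each coordinate as a register of order one, so that each half is a single cell. Since $m+1\le2g$, either half has depth $d\le2^{s+1}$.

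For each $x\in\Pi$, list all points of color $x$ in order of discovery and pair consecutive ones. These pairs have multiplicity two. For a pair $(u,v),(u',v')$, choose $u''\in X_1$ such that the *relays* $(u'',v)$ and $(u'',v')$ have each served as a relay at most four times.

Such a choice exists. Each use of a relay in the row $X_1\times\{v\}$ is charged to an endpoint in that row, so there are at most $2|X_1|$ uses. Thus at most two fifths of any row is excluded.

Replace the pair by the three consecutive requests along
$$(u,v),\quad(u'',v),\quad(u'',v'),\quad(u',v').$$
Apply Lemma 5.2 once to the first and third requests, with $X=X_1$, and once to the middle requests, with $X=X_2$. Both families have multiplicity at most eight. Let $S_x$ be the union of $Q_s\times\chi^{-1}(x)$ and the answers to the requests for $x$.

*Removing the overlaps.* This step adapts the selector of [Myr26, Lemma 5.1]. Choose $\ell$ with $2^\ell>C$, and put $c_0=2\ell+1$. Give each $y\in Q_s\times Q_n$ a table with entries indexed by $Q_\ell$. Entry $1^\ell$ at $y=(\gamma,z)$ is reserved for $\chi(z)$. When $y$ enters $S_x$, write $x$ in an unused, unreserved entry.

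For $\alpha,\beta\in Q_\ell$ and a bit $b$, let $\chi^*(\alpha,\beta,b,y)$ be entry $\alpha$ of $y$ if $b$ plus the Hamming weight of $y$ is even, and entry $\beta$ otherwise. An entry that is never filled gives no color. This proves (a).

For fixed $y$, the labels $(\alpha,\beta,b)$ of color $x$ are connected by single flips. To see this, fix an entry $\xi$ holding $x$. Change the unread index to $\xi$, flip $b$, and change the other index to $\xi$. The labels $(\xi,\xi,0)$ and $(\xi,\xi,1)$ are adjacent.

Now let $y,y'\in S_x$ be at distance at most $r$, with $x$ in entry $\alpha$ of $y$ and entry $\beta$ of $y'$. Choose $b,b'$ so that $(\alpha,\beta,b,y)$ reads $\alpha$ and $(\alpha,\beta,b',y')$ reads $\beta$. If the distance from $y$ to $y'$ is odd, then $b=b'$. If it is even, it is at most $r-1$. In both cases these two points have color $x$ and distance at most $r$. So walks in $S_x$ lift to $r$-walks of color $x$, which proves (b). ∎

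## 6. Connectivity with Spare Length

We build a machine that applies Proposition 5.3 to its own shorter programs. Every adjunction-universal machine then inherits the result by simulation.

**Theorem 6.1** (A machine for single edits; previewed in Theorem 1.2). *There is an adjunction-universal machine $W$ such that, for all $x$, $N$ and $r\ge1$, with $\rho=\rho_x(N)$,*
$$\mathrm{Sp}_W(x,N,r)\le\log^+(\rho/r)+O(\log\log(\rho+4))$$
*and*
$$\mathrm{Sp}_W(x,N,1)\le\log N+O(1).$$

*Proof.* Fix an adjunction-universal machine $U$.

*Headers.* For an integer $j\ge0$, form $\widehat j$ from its binary expansion by replacing $0$ with $1011$ and $1$ with $1111$, and then appending $1101$. The *headers* are the strings $\widehat s\,\widehat j$ with $j\ge1$, together with $H_*=1101$. They form a prefix-free set. Each begins and ends with $1$ and avoids $00$. Let $\operatorname{tail}(z)$ be the part of $z$ after its first occurrence of $00$, if there is one.

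*The machine.* Define
$$
\begin{aligned}
W(0p)&=W(p), & W(10z)&=W(\operatorname{tail}(z)),\\
W(110p)&=U(p), & W(11Hv)&=\chi^*(v)\quad\text{for a header }H.
\end{aligned}
$$
The four forms are disjoint, and $W$ diverges in all undefined cases.

In the last rule, $\chi^*$ comes from Proposition 5.3 with parameters $n,s,r'$ satisfying $|v|=c_0+s+n$. The header $\widehat s\,\widehat j$ specifies $s$ and the step size $r'=2^j-1$. The header $H_*$ specifies $r'=1$ and $s=\lfloor\log\lfloor n/2\rfloor\rfloor$. In either case at most one $n$ fits. The machine diverges unless $n\ge3$ and $2^s\le m=\lfloor n/2\rfloor$.

The input coloring is $\chi(z)=W(\operatorname{tail}(z))$ for $z\in Q_n$. Put $g=r'2^s$. If $g>m/2$, let $\Pi$ contain all strings. Otherwise let
$$\Pi=\{x:K(x|n-2)\le g\cdot\operatorname{ord}(g,m)\}.$$
This set is enumerable, and Kraft's inequality gives the required size bound.

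Both enumerations follow a dovetailing schedule that depends only on $n,s,r'$. So all programs with the same header and length consult the same $\chi^*$. Every recursive call is on a shorter string, so the rules define a partial computable function. The rule for $110p$ is executed directly. Hence $W$ is adjunction-universal, with codes $110\langle M\rangle_U$.

*Entering the coloring.* Let $W(p)=x$ and $|p|\le N$. Put $n=N+2$ and $z=1^{N-|p|}00p$, so that $\chi(z)=x$. Fix a header $H$ that is valid for this $n$.

Insert four zeros before $p$ and flip the first, reaching $1000p$. Next insert the bits of $H1^{c_0+s+N-|p|}$, last bit first, directly after the leading $10$. At each stage the inserted string avoids $00$ and ends with $1$, so the output remains $x$. We arrive at $10H1^{c_0+s}z$. Flipping the second bit gives $11H1^{c_0+s}z$, which prints $x$ by Proposition 5.3(a).

If $x\in\Pi$, part (b) joins the programs obtained from different $p$ by $r'$-walks with output $x$. Therefore
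$$\mathrm{Sp}_W(x,N,r')\le s+|H|+c_0+4.\tag{6.1}$$

*Choosing the header.* With $H_*$ we have $m/2<2^s\le m\le N$, so $\Pi$ contains every string. This proves the second bound.

For the first, let $r'=2^j-1$ be largest subject to $r'\le\min\{r,\lceil\rho\rceil\}$. It is at least half of that minimum. Let $s\ge0$ be least such that $g=r'2^s$ satisfies $g\ge14\rho$ or $g>m/2$. Minimality gives
$$2^s\le m,\qquad s\le\log^+(\rho/r)+6.$$
The header has length $O(\log\log(\rho+4))$.

If $g>m/2$, then $x\in\Pi$. Otherwise $14\rho\le g\le m/2$. This forces $\rho<N$, and hence $K(x|N)<N$. Lemma 2.6 then gives $x\in\Pi$. Now apply (6.1) and $r'\le r$. ∎

By [Myr26, Lemma 3.25], $W$ can also be given the interpretation property of that paper without changing any of these graphs.

**Theorem 6.2** (The spare-length law; previewed in Theorem 1.2). *For every adjunction-universal $V$ there are constants $c$ and $r_V$ such that the following holds whenever $K(x|N)\le N-c$ and $r\ge r_V$. Put $\rho=\rho_x(N)$.*

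*(a) We have*
$$\mathrm{Sp}_V(x,N,r)=\log^+(\rho/r)\pm O(\log\log(\rho+4)).$$

*(b) If also $K(x|N)\ge\varepsilon N$ for some $\varepsilon>0$, then*
$$\mathrm{Sp}_V(x,N,r)=\log N\pm O_{\varepsilon,r}(1).$$

*The lower bounds hold for every $r\ge1$. For $V=W$ one may take $r_V=1$.*

*Proof.* *Upper bounds.* For $W$ these are Theorem 6.1. For general $V$ put $h=110\langle V\rangle_U$ and $r_V=|\langle W\rangle_Vh|$. We have $W(hp)=V(p)$. So a $V$-program $p$ for $x$ is joined in one step to the $V$-program $\langle W\rangle_Vhp$ for $x$.

Apply Theorem 6.1 at length $N'=N+|h|$ to the $W$-programs $hp$. Then put $\langle W\rangle_V$ before every program on the connecting walks. This gives
$$\mathrm{Sp}_V(x,N,r)\le\mathrm{Sp}_W(x,N',r)+r_V.$$
Since $K(x|N')\le K(x|N)+O(1)$, inequality (2.1) gives $\rho_x(N')=O(\rho)$. Both upper bounds follow.

*Lower bounds.* Let $s=\mathrm{Sp}_V(x,N,r)$, which we may assume finite. Theorem 4.1 gives
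$$s+K(s|N)\ge\log(\rho/r)-O(1).\tag{6.2}$$
If $s<\log^+(\rho/r)$, then $K(s|N)=O(\log\log(\rho+4))$. This proves (a).

For (b) we have $\rho\ge\varepsilon N/\log(2/\varepsilon)$. Suppose $s=\lfloor\log N\rfloor-i$ with $i\ge0$. Then $K(s|N)\le2\log(i+2)+O(1)$, and (6.2) gives $i\le2\log(i+2)+O_{\varepsilon,r}(1)$. Hence $i=O_{\varepsilon,r}(1)$. ∎

**Remark 6.3.** The constant $r_V$ must depend on the machine. Let $V(0^dp)=V(1^dp)=U(p)$, and let all other programs diverge. This machine is adjunction-universal. One edit changes the number of ones among the first $d$ bits by at most one. So for $r<d$, no amount of spare length connects $0^dp$ to $1^dp$.

## References

[AAF+97] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM* 44, 1997.

[BBK+94] S. Ben-David, A. Borodin, R. Karp, G. Tardos and A. Wigderson. On the power of randomization in on-line algorithms. *Algorithmica* 11, 1994.

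[Cha76] G. J. Chaitin. Information-theoretic characterizations of recursive infinite strings. *Theoret. Comput. Sci.* 2, 1976.

[Clo53] C. Clos. A study of non-blocking switching networks. *Bell System Tech. J.* 32, 1953.

[DCL18] K. Dingle, C. Q. Camargo and A. A. Louis. Input–output maps are strongly biased towards simple outputs. *Nature Commun.* 9, 2018.

[FFP88] P. Feldman, J. Friedman and N. Pippenger. Wide-sense nonblocking networks. *SIAM J. Discrete Math.* 1, 1988.

[Gil52] E. N. Gilbert. A comparison of signalling alphabets. *Bell System Tech. J.* 31, 1952.

[GSAL16] S. F. Greenbury, S. Schaper, S. E. Ahnert and A. A. Louis. Genetic correlations greatly increase mutational robustness and can both reduce and enhance evolvability. *PLoS Comput. Biol.* 12, 2016.

[Jus72] J. Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Trans. Inform. Theory* 18, 1972.

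[KV26] A. Kozachinskiy and N. Vereshchagin. Maximal Kolmogorov complexity in a Hamming ball. arXiv:2609.11362, 2026.

[LV19] M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. Fourth edition, Springer, 2019.

[MRS11] D. Musatov, A. Romashchenko and A. Shen. Variations on Muchnik's conditional complexity theorem. *Theory Comput. Syst.* 49, 2011.

[Myr26] D. Myrisiotis. Reconfiguration of time-bounded descriptions. arXiv:2611.09020, 2026.

[SFSH94] P. Schuster, W. Fontana, P. F. Stadler and I. L. Hofacker. From sequences to shapes and back: a case study in RNA secondary structures. *Proc. R. Soc. Lond. B* 255, 1994.

[Sho90] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.* 54, 1990.

[VB81] L. G. Valiant and G. J. Brebner. Universal schemes for parallel communication. In *Proc. 13th STOC*, 1981.
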